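\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}

\title{The Exact Optimal Length of Secure Decentralized Pliable Index Codes with Circular Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider secure decentralized Pliable Index CODing (PICOD) with $m$ messages and $m$ users, whose side information sets are the circular shifts of $s$ consecutive messages. Each user broadcasts a deterministic function of its side information. Each must decode one new message and learn nothing about any other single message that it lacks. Liu and Tuninetti determined the shortest \emph{linear} code for this problem up to an additive constant. We determine the shortest code \emph{exactly}, for every $(m,s)$ and among \emph{all} codes, linear or not. For feasible $m>2s$ the optimum is $3\lfloor m/(2s)\rfloor$ plus an explicit function of $s$ and $m \bmod 2s$. For feasible $m<3s/2$ with $m-s$ not dividing $m$, it is an explicit fraction in $(2,8/3]$. Linear codes, with message splitting where needed, are always optimal, and nonlinear codes make no further case feasible.
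\end{abstract}

\section{Introduction}

In Index Coding (IC) a sender broadcasts over a noiseless link to users who already hold some of the messages, and tries to deliver a prescribed message to each of them with few transmissions~\cite{ic}. This paper concerns the version of IC that is at once {\it pliable, decentralized and secure}, introduced by Liu and Tuninetti~\cite{sd}. We recall its three ingredients.

\paragraph{Pliability}
In Pliable Index CODing (PICOD), due to Brahma and Fragouli~\cite{picod}, the code designer chooses which new message each user receives. A converse must therefore cover every such choice. Converses for unrestricted codes are known for some structured families, including circular side information, where two transmissions suffice~\cite{tight}.

\paragraph{Decentralized Communication}
When there is no server, every codeword must be computed by some user from what it knows. For linear IC this costs at most a factor of two~\cite{embedded}. Decentralized PICOD was studied in~\cite{dec}. Splitting messages into pieces helps in both problems~\cite{dec,subpacket}, as it does in cooperative data exchange~\cite{cde,cw}.

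\paragraph{Secure Communication}
Sasi and Rajan~\cite{sasi} and Liu and Tuninetti~\cite{private} studied centralized PICOD in which every user obtains exactly one new message. The decentralized problem was posed in~\cite{sd} for $m$ users who each know $s$ cyclically consecutive messages out of $m$. If $m-s$ divides $m$, the optimal length is $m/s$. Otherwise, the main theorem of~\cite{sd} gives the lower bound $3m/(2s)$ for linear codes, which is attained when $2s$ divides $m$. The sequel~\cite{gap} lists all cases that are infeasible for linear codes, and in the other cases gives schemes within an additive constant of the linear converse. To our knowledge these are the best results on the problem. The recent work~\cite{target} treats different side information and demands.

{\bf Contribution and Paper Organization:}
We solve the problem of~\cite{sd} for all $(m,s)$.
\begin{enumerate}
\item The infeasible cases of~\cite{sd,gap} remain infeasible for nonlinear codes.
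\item For $m>2s$ we give an information theoretic converse that sharpens $3m/(2s)$, together with matching codes.
\item For $m<2s$ we also find the optimum. It is often fractional, and is then attained by combining a secure code with cooperative data exchange.
\end{enumerate}

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:structure} develops properties of all secure codes. Section~\ref{sec:infeasible} proves infeasibility, Section~\ref{sec:converse} the converse, and Section~\ref{sec:ach} achievability.

\begin{table}[h]
\centering
\caption{Feasible cases in which $m-s$ does not divide $m$.}
\begin{tabular}{|c|c|c|}
\hline
Range & Linear codes~\cite{sd,gap} & All codes (Theorem~\ref{thm:main})\\
\hline
$m>2s$ & $\frac{3m}{2s}\le \ell^\star\le\frac{3m}{2s}+3$ & $3\lfloor \frac{m}{2s}\rfloor+\phi(m\bmod 2s)$\\
\hline
$3s/2<m<2s$ & $\frac{3m}{2s}\le\ell^\star\le$ a constant & $3$, with exceptions of value $\frac83$, $\frac{15}{4}$ and $4$\\
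\hline
$m<3s/2$ & $\max\{2,\frac{3m}{2s}\}\le\ell^\star\le4$ & $2K/(K-1)$\\
\hline
\end{tabular}
\label{tab:summary}
\end{table}

\section{System Model}
\label{sec:model}

We write $[a:b]=\{a,\dots,b\}$ and $S\setminus y=S\setminus\{y\}$. The model is that of~\cite{sd}, with each user labelled by the messages it lacks. Let $1\le s<m$ and
\[
r:=m-s .
\]
\begin{enumerate}
\item There are $m$ independent messages $w_y$, each uniform on $\kappa$ bits. Messages and users are indexed by integers modulo $m$.
\item User $x$ lacks the messages in the \emph{window} $M_x=[x:x+r-1]$ and knows the rest. For $S\subset\mathbb Z$, let $\overline W_S$ be the messages whose indices are not congruent to an element of $S$.
\item User $x$ broadcasts a deterministic function $X_x$ of $\overline W_{M_x}$ consisting of $\kappa\ell_x$ bits. We put $X=(X_1,\dots,X_m)$ and $\ell=\sum_{x=1}^m\ell_x$.
\item The code is \emph{secure} if there are fixed indices $d_x\in M_x$, with $d_{x+m}=d_x+m$, such that
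\[
H(w_{d_x}\mid X,\overline W_{M_x})=0,\qquad I(w_y;X,\overline W_{M_x})=0\quad\text{for all } y\in M_x\setminus d_x .
\]
\item The pair $(m,s)$ is \emph{feasible} if a secure code exists for some $\kappa$. The infimum of $\ell$ over all secure codes and all $\kappa$ is $\ell^\star_{\rm it}$. The infimum over linear codes, which may split the messages, is $\ell^\star$.
\end{enumerate}

\section{Main Results and Discussion}
\label{sec:main}

If $r\mid m$, the problem is feasible and $\ell^\star_{\rm it}=\ell^\star=m/s$ by~\cite[Theorem~2]{sd} and~\cite{dec}. We treat all other cases.

\begin{thm}[\bf Infeasible cases]
\label{thm:inf}
Let $r\nmid m$. No secure code exists, linear or not, if and only if $s\le2$, or $m$ is odd and $s\in\{3,4,m-2\}$.
\end{thm}

For $0\le\rho<2s$ define $\phi(\rho)$, and for $r\geq3$ define $K$, by the first line that applies:
\[
\phi(\rho)=\begin{cases}
0,&\rho=0,\\
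1,&2\le\rho\le s/2\text{ or }\rho=2s/3,\\
2,&\rho\le s\text{ or }\rho=4s/3,\\
3,&\rho\le 2s-2,\\
4,&\rho=2s-1,
\end{cases}
\qquad
K=\begin{cases}
\lfloor\frac{m}{r+2}\rfloor+\lfloor\frac{m+4}{r+2}\rfloor,&r\ge6,\\[2pt]
\lfloor\frac{3m}{8}\rfloor-1,&r=4,\ m\bmod 8=3,\\[2pt]
\lfloor\frac{3m}{2r}\rfloor,&\text{otherwise.}
\end{cases}
\]

\begin{thm}[\bf Exact optimal length]
\label{thm:main}
Let $(m,s)$ be feasible and $r\nmid m$. Write $m=2sn+\rho$ with $0\le\rho<2s$. Then
\[
\ell^\star_{\rm it}=\ell^\star=
\begin{cases}
3n+\phi(\rho),&m>2s,\\
4,&m=2s-1,\\
15/4,&(m,s)=(10,6),\\
8/3,&m=8s/5,\\
3,&\text{all other cases with }3s/2<m<2s,\\
2K/(K-1),&m<3s/2 .
\end{cases}
\]
\end{thm}

Table~\ref{tab:summary} compares this with earlier work.
\begin{itemize}
\item The list in Theorem~\ref{thm:inf} is the one found in~\cite{sd,gap} for linear codes. For unrestricted codes the cases $s=1$ and $s=m-2$ were known~\cite{sd,private}.
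\item For $m>2s$ and $s\ge5$, Theorem~\ref{thm:main} improves on the lengths in~\cite[Appendix~A]{gap} when $\rho=3$, $4\le\rho\le s/2$ or $\rho\in\{2s/3,4s/3\}$. For the other residues it shows that those lengths are information theoretically optimal.
\item In the last line of Theorem~\ref{thm:main} we have $K\ge4$, so the optimum lies in $(2,8/3]$. No code with an integer number of transmissions attains it. For example, $(m,s)=(11,8)$ has optimum $5/2$, whereas~\cite{sd,gap} use four transmissions.
\end{itemize}

\section{Structure of Secure Codes}
\label{sec:structure}

In Sections~\ref{sec:structure}--\ref{sec:converse} we assume $r\nmid m$, so $r\ge2$, and we fix an arbitrary secure code. Put
\[
L=H(X)/\kappa\le\ell,\qquad h(S)=H(X\mid\overline W_S)/\kappa\quad(S\subset\mathbb Z).
\]
If $y\in S$ is congruent to no other element of $S$, then $h(S)-h(S\setminus y)=I(w_y;X,\overline W_S)/\kappa$. Hence $h$ is monotone and submodular, $h(\emptyset)=0$, and one element adds at most $1$. Decoding and security say that
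\begin{equation}
h(M_x\setminus d_x)=h(M_x)-1,\qquad h(M_x\setminus y)=h(M_x)\quad(y\ne d_x).
\label{eq:basic}
\end{equation}
By submodularity,
\begin{equation}
h(S\setminus d_x)=h(S)-1\qquad\text{whenever }d_x\in S\subseteq M_x .
\label{eq:drop}
\end{equation}
Replacing every message index $y$ by $-y$ gives another secure code. The words ``by symmetry'' refer to this reflection.

\paragraph{Links and Blocks}
Suppose that $d_x=x$ and that $y=d_{x+1}$ differs from $x+r$. Then $y\in S=M_x\cap M_{x+1}$, and $h(M_x\setminus y)\le h(S\setminus y)+1=h(S)=h(M_x)-1$, contradicting~\eqref{eq:basic}. With the symmetric statement, this shows
\[
d_x=x\iff d_{x+1}=x+r .
\]
We call such an $x$ a \emph{link}. This is the mimicking argument of~\cite{private,sd}, and links correspond to the desired message pairs of~\cite{sd}.

Both $h(M_x)$ and $h(M_{x+1})$ exceed $h(M_x\cap M_{x+1})$ by $1$ if $x$ is a link, and by $0$ otherwise. So $h(M_x)$ is a constant $\lambda\ge1$. Write $\Lambda=\lfloor\lambda\rfloor$ and $\delta=\lambda-\Lambda<1$. We identify decoded messages through
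\begin{equation}
h(M_x\setminus y)<\lambda\ \Longrightarrow\ y=d_x .
\label{eq:test}
\end{equation}

Let $\nu(x,y)$ be the number of links in $[x:y-1]$. If a subset of a window is built up from right to left, each link raises $h$ by $1$, by~\eqref{eq:drop}. We call this \emph{peeling}. It shows that $h$ of a subset of a window is at least its number of links, so a window has at most $\Lambda$ links. It also gives
\begin{equation}
h(M_x\cap M_y)\le\lambda-\nu(x,y)\qquad(x\le y\le x+r).
\label{eq:peel}
\end{equation}

If $x$ is not a link, then $x+r$ adds nothing to any set containing $[x+1:x+r-1]$, by~\eqref{eq:basic} and submodularity. Extending $M_x$ to the right until it contains all residues, we obtain
\begin{equation}
L-\lambda\le\nu(x,x+s).
\label{eq:extend}
\end{equation}
Links exist. Otherwise $H(X_x)\le I(X;\overline W_{M_x})=\kappa(L-\lambda)=0$ for all $x$, although $L\ge1$.

Let $k$ be the number of links modulo $m$. List the links in increasing order as $(p_i)_{i\in\mathbb Z}$, so that $p_{i+k}=p_i+m$. The users in $B_i=[p_{i-1}+1:p_i]$ form a \emph{block} of size $t_i=p_i-p_{i-1}$. Let $N_i=\bigcup_{x\in B_i}M_x$.

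\begin{lem}
\label{lem:rate}
\begin{enumerate}
\item[(a)] $k\ge2$ and $L\ge\lambda k/(k-1)$.
\item[(b)] $2\le t_i\le s$. If $k<2m/s$, then $\lambda=k-1$.
\item[(c)] Let $S,T$ be disjoint modulo $m$. If at most $c$ of $N_1,\dots,N_k$ contain neither $S$ nor $T$ modulo $m$, then $h(S)+h(T)-h(S\cup T)\le c(L-\lambda)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Only the last user of a block is a link, so the extension argument above gives $h(N_i)=\lambda$. For $x\in B_i$,
\[
H(X_x\mid\overline W_{N_i})\le I(X;\overline W_{M_x}\mid\overline W_{N_i})=\kappa\big(h(N_i)-h(M_x)\big)=0 .
\]
Thus $Y_i=(X_x)_{x\in B_i}$ is a function of $\overline W_{N_i}$, and $H(Y_i)\le I(X;\overline W_{N_i})=\kappa(L-\lambda)$. Summing gives $L\le k(L-\lambda)$, which is (a).

If $p$ is a link then $d_{p+1}=p+r\neq p+1$, so $t_i\ge2$. Since $L>\lambda$, \eqref{eq:extend} gives $t_i\le s$. The average of $\nu(x,x+s)$ is $ks/m$. If this is below $2$, then $\nu(x,x+s)=1$ for some $x$. In that case $\lambda\le(k-1)(L-\lambda)\le k-1$, while $M_{x+s}$ contains $k-1$ links. This proves (b).

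For (c), put $Z=\overline W_{S\cup T}$. Split $Y_1,\dots,Y_k$ into a group $U$ determined by $Z$ and the messages in $S$, a group $V$ determined by $Z$ and the messages in $T$, and a group $Y$ of at most $c$ others. Then $U$ is independent of $\overline W_S$ given $Z$, and $\overline W_S$ determines $(V,Z)$. Therefore
\begin{align*}
\kappa h(S)&=H(U\mid Z)+H(Y\mid U,\overline W_S),\\
\kappa h(T)&\le H(V\mid Z)+H(Y),\\
\kappa h(S\cup T)&\ge H(U\mid Z)+H(V\mid Z)+H(Y\mid U,\overline W_S),
\end{align*}
and $H(Y)\le c\kappa(L-\lambda)$.
\end{IEEEproof}

Part (a) has the form of the partition bound for omniscience~\cite{cn}, with blocks in the role of terminals.

\paragraph{Gaps}
Define
\[
a_i=p_{i-1}+r,\qquad b_i=p_{i+\Lambda-1},\qquad e_i=b_i-a_i=t_i+\dots+t_{i+\Lambda-1}-r .
\]
No window has $\Lambda+1$ links, so $e_i\ge0$. One may picture $[a_i:b_i]$ as the range of a transmitted sum, although we assume nothing of this kind. The first user of $B_i$ decodes $a_i$ and the last decodes $p_i$. With $j=i-\Lambda+1$, so that $b_j=p_i$, put
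\begin{equation}
\sigma_i=b_i-a_j-r=e_i+e_j-t_i=t_{i-\Lambda+1}+\dots+t_{i+\Lambda-1}-2r .
\label{eq:sigma}
\end{equation}
We call \emph{junction} $i$ \emph{open} if $b_i<a_{i+1}$, that is, if $p_{i+\Lambda-1}-p_i<r$, and \emph{closed} otherwise. An integer $g$ with $b_i<g\le a_{i+1}$ for some $i$ is a \emph{gap}. It satisfies $\nu(g-r,g)=\Lambda$. The reflection exchanges the $a$'s with the $b$'s and sends a gap $g$ to the gap $1-g$.

\begin{lem}
\label{lem:gap}
\begin{enumerate}
\item[(a)] Let $x\in B_i$ and let $g\in[x:x+r]$ be a gap. If $d_x<g$ then $d_x=p_i$. If $d_x\ge g$ then $d_x=a_i$.
\item[(b)] $\Lambda\ge2$, and $e_i\ge1$ for all $i$.
\item[(c)] If $\sigma_i<0$, then user $a_{i-\Lambda+1}$ lies in $B_i$ and decodes $p_i=a_i$. In particular $t_i=r$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) By symmetry assume $d=d_x<g$. For $y\in[g-r:g]$, \eqref{eq:peel} gives
\[
h([y:g-1])\le\lambda-\nu(g-r,y)=\delta+\nu(y,g).
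\]
If $d$ were not a link, \eqref{eq:drop} and peeling would give $h([x:g-1])\ge1+\nu(x,g)$. So $d$ is a link, and $y=p_i$ lies in $[x:d]$. Then
\[
h(M_y\setminus d)\le h([y:g-1])-1+h(M_y\cap M_g)\le\lambda+\delta-1<\lambda ,
\]
so $d=d_y=p_i$.

(b) If $\Lambda=1$, then $t_i\ge r$ and $p_i+1$ is a gap. By (a), user $p_i-r+1$ decodes $p_i$, so $p_i-r$ is a link. Thus all $t_i=r$, contradicting $r\nmid m$. If $e_i=0$, then $a_i+1$ is a gap, and (a) for the first user of $B_i$ gives $p_i=a_i=b_i$. This means $\Lambda=1$.

(c) Let $j=i-\Lambda+1$ and $x=a_j$. Then $b_{j-1}=p_{i-1}\le b_i-r<x\le b_j=p_i$. So $x\in B_i$, and both $x$ and $x+r$ are gaps. Apply (a) to each.
\end{IEEEproof}

\paragraph{Short Blocks}
A block is \emph{short} if $t_i<r$ and \emph{long} otherwise. \emph{For the rest of this section all blocks are short.} This is automatic when $m>2s$. It implies $p_i<a_i$, and by Lemma~\ref{lem:gap}(c),
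\begin{equation}
\sigma_i\ge0,\qquad \sum_{i=1}^k\sigma_i=(2\Lambda-1)m-2rk\ge0 .
\label{eq:count}
\end{equation}
Let $\alpha_i\ge1$ be the number of users in $B_i$ that decode $a_i$. Let $\beta_i\ge1$ be the number of users in $B_{i+\Lambda-1}$ that decode $b_i$.

\begin{lem}
\label{lem:dich}
Every index $i$ is of exactly one of two kinds. It is \emph{wide} if $\alpha_i+\beta_i\le e_i$. It is \emph{paired} if $\alpha_i=\beta_i=e_i$ and junctions $i-1$ and $i$ are open.
\end{lem}

\begin{IEEEproof}
Write $a=a_i$, $b=b_i$, and
\[
\mathcal A=\{y\in[a+1:a_{i+1}]:d_{y-r}=a\},\qquad \mathcal B=\{y\in[b_{i-1}+1:b]:d_y=b\}.
\]
These sets have sizes $\alpha_i$ and $\beta_i$. By Lemma~\ref{lem:gap}(a) neither contains a gap, so both lie in $[a+1:b]$. If they are disjoint, $i$ is wide. Otherwise let $x\in\mathcal A\cap\mathcal B$.

Take $S=M_{x-r}\setminus a$ and $T=M_{p_i}\cap M_{a+1}$. Then $h(S)=\lambda-1$ and $h(T)\le\lambda-\nu(p_i,a+1)$. Also $S\cap T=[a+1:x-1]$, and $h(S\cup T)\ge h(M_{p_i}\setminus a)=\lambda$. Since $\nu(p_i,x)=\Lambda-1$, submodularity gives
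\begin{equation}
h([y:x-1])\le\delta+\nu(y,x)
\label{eq:small}
\end{equation}
for $y=a+1$. By peeling, \eqref{eq:small} holds for all $y\in[a+1:x]$. It also holds for $y=a$ if $a$ is a link. If such a $y$ is at least $b_{i-1}$, then $b\in M_y\cap M_x$, because blocks are short. By~\eqref{eq:drop} and~\eqref{eq:peel},
\[
h(M_y\setminus b)\le h([y:x-1])+h(M_y\cap M_x)-1\le\lambda+\delta-1 ,
\]
so $d_y=b$. But the link $b_{i-1}<x$ decodes itself. Hence $b_{i-1}<a$. It follows that $[a+1:x]\subseteq\mathcal B$ and $h([a+1:x-1])\le\delta$.

By symmetry, $b<a_{i+1}$ and $h([x:b-1])\le\delta$. For $y\in[x:b]$ we get $h(M_y\setminus b)\le\delta+h(M_b\setminus b)<\lambda$. So $\mathcal B=[a+1:b]$, and by symmetry the same holds for $\mathcal A$.
\end{IEEEproof}

Call $B_i$ \emph{complete} if each of its users decodes $a_i$ or $p_i$. In that case, with $j=i-\Lambda+1$,
\begin{equation}
t_i=\alpha_i+\beta_j,\qquad \sigma_i=(e_i-\alpha_i)+(e_j-\beta_j).
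\label{eq:complete}
\end{equation}

\begin{lem}
\label{lem:complete}
Let $j=i-\Lambda+1$. The block $B_i$ is complete if either
\begin{enumerate}
\item[(a)] one of the junctions $j,\dots,i-1$ is open, or
\item[(b)] junctions $j-1$ and $i$ are open and $\sigma_i<\min\{t_j,t_{i+\Lambda-1}\}$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
In case (a) there is a gap in $[p_i+1:a_i]$, and Lemma~\ref{lem:gap}(a) applies to all of $B_i$.

In case (b) put $y=a_j$ and $y'=b_i+1-r=y+\sigma_i+1$. Both lie in $B_i$. Let $x\in B_i$. If $x\le y$, then $x$ is a gap and $d_x=a_i$. If $x\ge y'$, then $x+r$ is a gap and $d_x=p_i$. So let $y<x<y'$, and suppose $d_x\notin\{a_i,p_i\}$.

Since $\sigma_i<t_j$, the links $p_j,\dots,p_{i-1}$ lie in $[y'-r:y-1]$. So $h([y:y'-1])\le1+\delta$ by~\eqref{eq:peel}. Let $T=[x:y'-1]$. From
\[
\lambda=h(M_x\setminus p_i)\le h(T)+h(M_{y'}\setminus p_i)
\]
we get $h(T)\ge1$. If $d_x\notin T$, submodularity gives
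\[
h(M_y\setminus d_x)\le h(M_x\setminus d_x)+h([y:y'-1])-h(T)<\lambda ,
\]
so $d_x=d_y=a_i$, which was excluded. Hence $d_x<y'$. By symmetry $d_x\ge y+r$. This contradicts $y'\le y+t_j<y+r$.
\end{IEEEproof}

If $\Lambda=2$, all junctions are open, so all blocks are complete. Note also that $e_i-\alpha_i$ and $e_i-\beta_i$ are both zero for paired $i$ and both positive for wide $i$. Thus~\eqref{eq:complete} yields a \emph{parity rule}: if all blocks are complete and all $\sigma_i\le1$, then $\sum_{i=1}^k\sigma_i$ is even, being twice the number of wide indices.

\paragraph{The Case $\Lambda=k-1$}
Here the definitions become
\begin{equation}
e_i=s-t_{i-1},\qquad \sigma_i=2s-t_{i-1}-t_i-t_{i+1},\qquad
\text{junction $i$ open}\iff t_{i-1}+t_i>s .
\label{eq:one}
\end{equation}
By Lemma~\ref{lem:complete}(a),
\begin{equation}
B_i\text{ not complete}\ \Longrightarrow\ t_{v-1}+t_v\le s\quad\text{for all }v\in[i+2:i+k-1].
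\label{eq:incomplete}
\end{equation}

\begin{lem}
\label{lem:weights}
Let $\Lambda=k-1$ and let all blocks be complete. The integers $\omega_i=\alpha_{i-1}+\beta_i$ lie in $[2:s-1]$ and satisfy $\sum_{i=1}^k\omega_i=m$. Index $i$ is wide if and only if $\omega_i+\omega_{i+1}\le s$. Moreover $\omega_{i-1}+\omega_i+\omega_{i+1}\le2s$, with equality if and only if $i-1$ and $i$ are both paired.
\end{lem}

\begin{IEEEproof}
By~\eqref{eq:complete}, $t_{i-1}=\alpha_{i-1}+\beta_{i+1}$. So the sum is $m$, and $\omega_i+\omega_{i+1}=s-e_i+\alpha_i+\beta_i$. For wide $i$ this is at most $s$, and $\omega_i\le s-2$. For paired $i$ it equals $s+e_i$, and $\omega_i=s-\beta_{i+1}\le s-1$. If $i-1$ and $i$ are paired, then $\omega_i=e_{i-1}+e_i$, and the three terms sum to $2s$. Otherwise they sum to at most $s+(s-1)$.
\end{IEEEproof}

\section{Infeasible Cases}
\label{sec:infeasible}

We prove the ``if'' part of Theorem~\ref{thm:inf}. The codes of Section~\ref{sec:ach} prove the other part.

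\paragraph{$s\le2$}
Lemma~\ref{lem:rate}(b) excludes $s=1$. For $s=2$ it gives $t_i=2$ and $\lambda=k-1$. Then $e_i=s-t_{i-1}=0$, contradicting Lemma~\ref{lem:gap}(b).

\paragraph{$s=m-2$ and odd $m$}
As in~\cite{private}, exactly one of $x-1$ and $x$ is a link for every $x$, so $m$ is even.

\paragraph{$s\in\{3,4\}$ and odd $m>2s$}
Here $k<m/2\le2m/s$, so $\Lambda=k-1$ and $k\geq3$. If $B_i$ is not complete, \eqref{eq:incomplete} forces $s=4$ and size $2$ for all other blocks. Then $t_i=3$. By~\eqref{eq:one}, junctions $i$ and $i+1\equiv i-\Lambda$ are open and $\sigma_i=1$. This contradicts Lemma~\ref{lem:complete}(b).

So Lemma~\ref{lem:weights} applies. If $s=3$, all $\omega_i$ equal $2$. If $s=4$ and $\omega_i=3$, then $i-1$ and $i$ are paired, so $\omega_{i-1}+\omega_{i+1}=5$. Thus the entries $3$ occur in adjacent couples. In both cases $m$ is even.

\paragraph{$(m,s)=(7,4)$}
This is the only case left. Here $k\le3<2m/s$, so $\Lambda=k-1$, which forces $k=3$ and $\Lambda=2$. The next lemma excludes this. We state it in a form that is needed again later.

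\begin{lem}
\label{lem:three}
Let $m=2r+1$ with $r\ge3$, or let $(m,r)=(10,4)$. No secure code has $k=3$ and $\Lambda=2$.
\end{lem}

\begin{IEEEproof}
Lemma~\ref{lem:rate}(b) gives $\lambda=2$. If all blocks are short, then $m\ne10$ and $\sigma_1=\sigma_2=\sigma_3=1$, against the parity rule. So we may assume $p_0=0$ and $p_1=t\ge r$. Since $e_2\ge1$, we have $t_2+t_3\ge r+1$. Hence either $t_2+t_3=r+1$ and $t\le2r-3$, or $r=t=4$.

Let $E=[1:r-1]$ and $E'=[t+1:t+r-1]$. By~\eqref{eq:basic} for user $0$, we have $h(E)=h(E\setminus y)=1$ for every $y$. Since $E\subseteq N_0\cap N_1$ and $E'\subseteq N_2$, Lemma~\ref{lem:rate}(c) gives
\begin{equation}
h(S\cup S')=h(S)+h(S')\qquad(S\subseteq E,\ S'\subseteq E').
\label{eq:add}
\end{equation}

Suppose $t_2+t_3=r+1$. Then $a_{-1}=-1$ is a gap, so user $-1$ decodes $a_0\in[1:r-2]$. By~\eqref{eq:drop}, $h([1:r-2]\setminus a_0)=0$, and therefore $h(\{r-1\})=1$. By symmetry $h(\{t+1\})=1$. By~\eqref{eq:drop} and~\eqref{eq:add}, each of $\{r-1,r\}$, $\{t,t+1\}$ and $\{r-1,t+1\}$ has $h=2$. These three subsets of $M_{r-1}$ have no common element. This contradicts $h(M_{r-1}\setminus d_{r-1})=1$.

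Suppose $r=t=4$. Neither $1$ nor $2$ is a link, so $d_2\in\{3,4\}$. Then $M_2\setminus d_2$ contains $\{4,5\}$ or $\{2,3,5\}$, and both have $h=1+h(\{5\})$. So $h(\{5\})=0$, and by symmetry $h(\{3\})=0$. Now $h(M_2\setminus2)\le1$ gives $d_2=2$, a contradiction.
\end{IEEEproof}

\section{Converse Bound}
\label{sec:converse}

We show that $L$ is at least the value in Theorem~\ref{thm:main}. By Section~\ref{sec:infeasible}, $r,s\ge3$. We repeatedly use $L\ge\Lambda k/(k-1)$. In the first three cases below $m>2s$, so all blocks are short.

\paragraph{$m=2s+1$}
Here $m=2r-1$, so~\eqref{eq:count} gives $k\le2\Lambda-2$. Suppose that $k=2c$ with $c=\Lambda-1$. Junction $i$ is open when $p_{i+c}-p_i<r$, so exactly one of junctions $i$ and $i+c$ is open. Also $\sigma_i=t_{i+c}-1=t_{i-c}-1$. Hence, whenever condition (a) of Lemma~\ref{lem:complete} fails, condition (b) holds. All blocks are therefore complete.

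Choose $i$ with junction $i-1$ open and junction $i$ closed. Junction $i+c-1$ is then closed, so $i$ and $i+c$ are both wide. By~\eqref{eq:complete} and~\eqref{eq:sigma},
\[
t_i+t_{i+c}=\alpha_i+\beta_{i+c}+\alpha_{i+c}+\beta_i\le e_i+e_{i+c}=t_i+t_{i+c}-1 ,
\]
a contradiction. So $k\le2\Lambda-3$. If $\Lambda\le3$, then $k\le3<2m/s$ and $k=\Lambda+1>2\Lambda-3$, which is impossible. Thus $\Lambda\ge5$, or $\Lambda=4$ and $k\le5$. In both cases $L\ge5$.

\paragraph{$m>2s+1$ and $k\ge2m/s$}
Let $k_0=\lceil2m/s\rceil$, so that $k_0s/m<5/2$. By~\eqref{eq:count}, $\Lambda\ge\frac12+k_0(1-s/m)>k_0-2$. Hence
\[
L\ge k_0-1=3n+(n-1)+\lceil2\rho/s\rceil .
\]
This suffices, since $\phi(\rho)\le\lceil2\rho/s\rceil$ for $\rho\ne1$, and $n\ge2$ for $\rho=1$.

\paragraph{$m>2s+1$ and $k<2m/s$}
Now $\Lambda=k-1$, so $L\ge k$. By~\eqref{eq:count}, $2sk\geq3m$, so $k\ge4$. Write $k=3q+j$ with $j\in\{0,1,2\}$. We claim that either $3m=2sk$, or
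\begin{equation}
m\le2sq+js/2\qquad\text{and}\qquad (j,\,m-2sq)\notin\{(0,-1),(1,1)\}.
\label{eq:claim}
\end{equation}
The claim gives $k\ge3n+\phi(\rho)$. Indeed, if $m\ge2sq$, it yields $n=q$ and $\phi(\rho)\le j$. If $m=2sq-1$, then $3n+\phi(\rho)=3q+1\le k$. If $m\le2sq-2$, then $3n+\phi(\rho)\le3q$.

Consider a cyclic sequence of $k$ numbers with sum $m$. Suppose that every three consecutive terms sum to at most $2s$, and some two consecutive terms sum to at most $s$. Then the inequality in~\eqref{eq:claim} holds. For $j=0$, split the cycle into triples. For $j=2$, use that couple and $q$ triples. For $j=1$, cover the cycle twice with that couple and $2q$ triples.

Suppose first that some $B_i$ is not complete. By~\eqref{eq:one} and~\eqref{eq:incomplete}, the preceding remark applies to the block sizes. Moreover $t_{i+1}+t_{i+2}+t_{i+3}\le2s-2$, which excludes $(0,-1)$. In the case $(1,1)$ we have $k\ge7$, because $m>2s+1$. Then $t_{i+1}+\dots+t_{i+4}\le2s$ gives $m\le2sq$, a contradiction.

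Suppose next that all blocks are complete, and use Lemma~\ref{lem:weights}. If all indices are paired, then $3m=2sk$. Otherwise the remark applies to $(\omega_i)$, and two cases remain to be excluded.

In the case $(0,-1)$, let $D_i=2s-\omega_{i-1}-\omega_i-\omega_{i+1}\ge0$ for $i\in[1:k]$. These numbers sum to $1$ over each residue class of $i$ modulo $3$. So exactly three are positive, and each of these equals $1$. If $i-1$ and $i$ were both wide, then $D_i\ge\omega_i\ge2$. Hence wide indices are not adjacent, and the number of positive $D_i$ is twice the number of wide indices. This is a contradiction.

In the case $(1,1)$, cut the cycle into runs, between $\omega_i$ and $\omega_{i+1}$ for every wide $i$. Suppose that some consecutive runs have total length $2$ modulo $3$. The cycle then splits into the two couples that straddle the bounding cuts and $q-1$ triples, giving $m\le2sq$. As this is false, one run has length $1$ modulo $3$ and the others have lengths divisible by $3$. Three consecutive terms within a run sum to exactly $2s$. So $m=2sq+\omega_i\ge2sq+2$ for some $i$, a contradiction. This proves the claim.

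\paragraph{$m<3s/2$}
We first show, without any restriction on $m$, that
\begin{equation}
\Lambda=2\ \Longrightarrow\ k\le K .
\label{eq:K}
\end{equation}
By Lemma~\ref{lem:gap}, two consecutive blocks have total size at least $r+1$, and three consecutive short blocks have total size at least $2r$. Put $\Sigma=3m-2rk$ and $\Theta=2m-(r+2)k$.

If there is a long block, the cycle of blocks can be cut into pieces of the following four types. The entries are lower bounds on the size of a piece and on its contributions to $\Sigma$ and $\Theta$.
\[
\begin{array}{l|c|c|c}
\text{piece}&\text{size}&\Sigma&\Theta\\\hline
\text{long}&r&r&r-2\\
\text{long, short}&r+2&6-r&0\\
\text{long, short, short}&2r+1&3&r-4\\
\text{short, short, short}&2r&0&r-6
\end{array}
\]
If all blocks are short, then $\Sigma=\sum_i\sigma_i\ge0$, so $\Theta\ge k(r-6)/3$. The parity rule also gives $\Sigma\ne1$.

In either situation, for $r\le5$ we get $\Sigma\ge0$, with $\Sigma\ne1$ if $r=4$. This gives $k\le K$. For $r\ge6$ we get $\Theta\ge0$, and $\Theta\ge r-6$ if $k$ is odd. So $m\ge(r+2)v$ if $k=2v$, and $m+4\ge(r+2)(v+1)$ if $k=2v+1$. Again $k\le K$.

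Now let $m<3s/2$, that is, $m>3r$. Then $K\ge4$. Either $L>3$, or $\Lambda=2$ and~\eqref{eq:K} applies. In both cases $L\ge2K/(K-1)$.

\paragraph{$3s/2<m<2s$}
Here $2r<m<3r$. We show that $L\ge8/3$, and that $L\ge3$ unless $3m=8r$, that is, unless $m=8s/5$. We may assume $\Lambda=2$ and $k\ge4$. If $k\ge5$, then $m\ge10r/3$ when all blocks are short, and $m\ge r+2(r+1)$ otherwise. So $k=4$ and $L\ge8/3$.

Suppose all blocks are short. If $i$ is wide, \eqref{eq:complete} gives $\sigma_i+\sigma_{i+1}\ge2e_i-\alpha_i-\beta_i\ge e_i$. But $\sigma_i+\sigma_{i+1}-e_i=m-3r<0$. So all indices are paired, all $\sigma_i$ vanish, and $3m=8r$.

Suppose some block is long, say $B_3$. Then $\sigma_1=m-t_3-2r<0$. By Lemma~\ref{lem:gap}(c), user $a_0\in B_1$ decodes $a_1=p_1$, which lies strictly between $a_0$ and $b_1$. Its window contains both, so $h(\{a_0,b_1\})\le\lambda-1$. Also $h(\{a_0\})=h(\{b_1\})=1$, $a_0\in N_0\cap N_1$ and $b_1\in N_2$. Lemma~\ref{lem:rate}(c) gives $2-(\lambda-1)\le L-\lambda$, that is, $L\ge3$.

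Two cases in this range need a stronger bound.

\paragraph{$(m,s)=(10,6)$}
If $\Lambda=2$, then~\eqref{eq:K} and Lemma~\ref{lem:three} give $k=2$, so $L\ge4$. If $\Lambda\ge3$, then $k\le m/2=5$ gives $L\ge15/4$.

\paragraph{$m=2s-1$}
Here $m=2r+1$. If $\Lambda=2$, then $k\le3$, since four blocks have total size at least $2r+2$. Lemma~\ref{lem:three} leaves $k=2$, so $L\ge4$. Hence $L<4$ requires $\Lambda=3$ and $k\ge5$. Three consecutive blocks then have total size at least $r+1$, so all blocks are short. By~\eqref{eq:count}, $k=5$, and every $\sigma_i$ equals $1$.

If junctions $i-2$ and $i-1$ are closed, then $p_i-p_{i-2}\ge r$ and $p_{i+1}-p_{i-1}\ge r$. These give $e_{i+1}\le1$ and $e_{i-3}\le1$. So $i+1$ and $i-3$ are paired, and junctions $i$ and $i-3$ are open. By Lemma~\ref{lem:complete} every block is complete. Now $\sum_i\sigma_i=5$ violates the parity rule. Thus $L\ge4$, which completes the converse.

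\section{Achievable Schemes}
\label{sec:ach}

For a set $G$ of indices, its \emph{packet} is the bitwise sum $\sum_{y\in G}w_y$. Under a scalar linear code, a user decodes $w_y$ if some combination of the transmissions has $w_y$ as its only unknown. Otherwise it learns nothing about $w_y$. In particular, the packets of disjoint sets form a secure code if each set is disjoint from some window and
\begin{equation}
\text{every window meets exactly one of the sets in exactly one element.}
\label{eq:disjoint}
\end{equation}

Our two main constructions use closed walks. For $T\ge3$, a \emph{$T$-state} is a pair $(x,y)$ of positive integers whose \emph{weight} $x+y$ is at most $T-1$. A \emph{pair step} goes from $(x,y)$ to $(y,T-x-y)$. Any two weights $\omega,\omega'\le T-1$ with $\omega+\omega'>T$ are joined by the pair step from $(T-\omega',\omega+\omega'-T)$. Three pair steps return to their starting state. Inserting such a \emph{triangle} into a closed walk adds $3$ to its length and $2T$ to its total weight.

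\paragraph{Codes from Walks, $m>2s$}
This construction generalizes those of~\cite[Appendix~A]{gap}, where three two-term sums serve $2s$ users and longer sums serve the remainder. A \emph{wide step} joins any two $s$-states whose weights sum to at most $s$. Take a closed walk of $k$ pair or wide steps, with total weight $m$ and at least three pair steps. Write its $i$-th state as $(\alpha_{i-1},\beta_i)$, and let step $i$ leave this state. Define $a_0=0$ and
\[
a_{i+1}=a_i+\alpha_i+\beta_{i+2},\quad b_i=a_{i-1}+s,\quad a_i'=a_i+\alpha_i,\quad b_i'=b_i-\beta_i,\quad G_i=\{a_i,a_i',b_i',b_i\}.
\]
Then $a_{i+k}=a_i+m$ and $b_i-a_i=s-\alpha_{i-1}-\beta_{i+1}$. For a wide step, $a_i<a_i'\le b_i'<b_i$. For a pair step, $a_i'=b_i$ and $b_i'=a_i$. In all cases
\begin{equation}
a_i'<a_{i+1},\qquad b_{i-1}<b_i',\qquad b_{i+1}'=a_{i-1}'+s .
\label{eq:order}
\end{equation}
We claim that the packets of $G_1,\dots,G_k$ form a secure code of length $k$.

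Consider the user who knows $[x:x+s-1]$, where $a_{i-1}<x\le a_i$. It can compute the packet of $G_i$, so every packet has a sender. Its unknowns in the other packets are the elements of $G_{i+1},\dots,G_{i+k-1}$ in $M=[x+s:x+m-1]$.

By~\eqref{eq:order}, a pair step $v$ has $b_{v-1}<a_v$ and $b_v<a_{v+1}$. So there is $v\in[i+1:i+k-2]$ with $b_v<a_{v+1}$. The left sets $G_{i+1},\dots,G_v$ are disjoint from the right sets $G_{v+1},\dots,G_{i+k-1}$. The left sets end in $M$, and the right sets begin in $M$.

A nonempty sum of left packets with largest index $u$ involves both $b_u'$ and $b_u$. It has at least two unknowns, unless $u=i+1$ and $b_{i+1}'<x+s$, when it has exactly one. By~\eqref{eq:order} the last inequality means $x>a_{i-1}'$. Likewise, a nonempty sum of right packets has at least two unknowns, unless it is the packet of $G_{i+k-1}$ and $x\le a_{i-1}'$, when it has exactly one. So the user decodes exactly one message, and the claim follows.

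It remains to choose the walk. For $\rho=0$ use $n$ triangles. For $\rho\in\{2s/3,4s/3\}$ use $3m/(2s)$ pair steps at $(s/3,s/3)$. Otherwise start from the cyclic list of weights in the first line below that applies, and insert triangles.
\[
\begin{array}{l|l|c}
\rho&\text{weights}&\text{triangles}\\\hline
2\le\rho\le s/2&(\rho)&n\\
4\le\rho\le s&(2,\rho-2)&n\\
6\le\rho\le2s-2&(2,\lfloor\rho/2\rfloor-1,\lceil\rho/2\rceil-1)&n\\
\rho=2s-1,\ s\ge5&(2,s-3,3,s-3)&n\\
\rho=1,\ s\ge5&(2,s-2,2,2,s-3)&n-1\\
\rho=3,\ s=5&(3,2,3,3,2)&n-1
\end{array}
\]
In each list at most one couple of adjacent weights has sum above $s$. Join that couple by a pair step, and all others by wide steps. The resulting walk has length $3n+\phi(\rho)$. This covers every feasible $m>2s$ except $m=2s+1$ and $(m,s)=(13,5)$, where no triangle is inserted.

\paragraph{$m=2s\pm1$ with $s\ge5$, and $(m,s)=(13,5)$}
First let $s=5$. We work over $\mathbb F_4$, with $\theta\notin\{0,1\}$. For each code we list the transmissions, the indices $d_0,\dots,d_{m-1}$ modulo $m$, and some \emph{null sets}. A null set is the support of a message vector on which all transmissions vanish. A user learns nothing about any single message of a null set that lies inside its window.
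\begin{itemize}
\item $m=9$. Send $w_0+w_2+w_3$, $w_3+w_4+w_5$, $w_5+w_6+w_7+w_8$ and $w_7+\theta w_8+w_0+w_1$. Here $d=(3,1,5,3,7,5,0,0,8)$. The null sets are $\{0,1,2\}$, $\{2,3,4\}$, $\{4,5,6\}$, $\{6,7,8\}$, $\{7,8,1\}$.
\item $m=11$. Send the first three sums above, $w_7+\theta w_8+w_9+w_{10}$ and $w_9+\theta w_{10}+w_0+w_1$. Here $d=(5,1,7,3,9,5,0,0,8,3,10)$. The null sets are the first four above, $\{7,8,9,10\}$ and $\{9,10,1\}$.
\item $m=13$. Send the packets of $\{0,1\}$, $\{2,3,5\}$, $\{4,6,7\}$, $\{7,8,9\}$, $\{9,11,12\}$. Here $d=(7,1,9,9,5,5,0,7,2,9,4,4,12)$. The null sets are $\{0,1\}$, $\{2,3\}$, $\{3,5\}$, $\{4,6\}$, $\{6,7,8\}$, $\{8,9,11\}$, $\{10\}$, $\{11,12\}$.
\end{itemize}
In each case $w_{d_x}$ is the only unknown of user $x$ in one transmission, and $M_x\setminus d_x$ is a union of listed null sets. So the codes are secure.

For $s>5$, insert $s-5$ unused messages at each of two places. For $m=2s-1$, insert them after $w_1$ and after $w_5$ in the first code. For $m=2s+1$, insert them after $w_0$ and after $w_6$ in the second. The sets of used messages in the new windows are exactly the old windows and one further set, namely $\{6,7,8,0,1\}$ or $\{7,8,9,10,0\}$ respectively. A user lacking that set decodes $w_0$, and the rest of the set is a union of null sets. The lengths are $4$ and $5$, as required.

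\paragraph{$m=2r+j$ with $2\le j\le r-1$ and $(m,s)\ne(10,6)$}
Let $u=3$ if $j=r-2$, and $u=2$ otherwise. Then $u\le j$, $u+j\le r+1$ and $u+j\ne r$. Take the disjoint sets
\[
G_1=\{0,r-u\},\qquad G_2=\{r-u+1,r,r+j\},\qquad G_3=\{2r-u\}\cup[2r:m-u+1].
\]
The window $M_x$ meets them as follows, and avoids the third set.
\[
\begin{array}{c|c|c|c|c|c|c}
x&[1:r-u]&[r-u+1:r]&[r+1:r+j]&[r+j+1:m-u]&m-u+1&[m-u+2:m]\\\hline
\text{once}&G_1&G_3&G_2&G_1&G_3&G_2\\
\text{twice or more}&G_2&G_2&G_3&G_3&G_1&G_1
\end{array}
\]
So~\eqref{eq:disjoint} holds and $\ell=3$.

\paragraph{Exchanging Packets}
The remaining values are fractional. They come from an instance of coded cooperative data exchange~\cite{cde,cw}, whose standard proof we include.

\begin{lem}
\label{lem:exchange}
Suppose that $k$ packets form a secure code and that every user can compute all but $\Lambda$ of them. Suppose that the users form $k$ classes according to the packets they miss. Assume that, for each class, every other class can place $\Lambda$ tokens on packets that it knows, so that each packet missed by the given class receives $k-1$ tokens. Then there is a secure linear code of length $\Lambda k/(k-1)$.
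\end{lem}

\begin{IEEEproof}
View each packet as $k-1$ symbols of a large field of characteristic two. One user in each class sends $\Lambda$ linear combinations of the packet symbols it knows. A user then has $\Lambda(k-1)$ equations from the other classes, in as many unknown symbols. The tokens match the equations to distinct unknowns that occur in them. So the determinant is a nonzero polynomial in the coefficients. Over a large field all $k$ determinants can be made nonzero at once. Every user then recovers the packets, and it has received only functions of them. Security is thus preserved.
\end{IEEEproof}

For $\Lambda=2$, regard the classes as distinct edges of a graph on the packets. The token condition holds if all degrees are at most $(k+1)/2$. Indeed, for an edge $zz'$, at most $(k-1)/2$ other classes miss $z$, so at most $k-1$ tokens are forced onto $z'$, and vice versa. The remaining tokens are free.

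\paragraph{$(m,s)=(10,6)$}
Take $z_i=w_{2i}+w_{2i+1}+w_{2i+2}$ for $i\in\mathbb Z_5$. User $2i$ decodes $w_{2i}$, and user $2i-1$ decodes $w_{2i+2}$. The rest of each window is a null set of the form $\{2v-1,2v,2v+1\}$. Both users miss $z_{i-1},z_i,z_{i+1}$. For the class that misses $z_1,z_2,z_3$, the other classes place $(3,0,0)$, $(1,2,0)$, $(0,2,1)$ and $(0,0,3)$ tokens. Lemma~\ref{lem:exchange} gives $\ell=15/4$.

\paragraph{$m=3r+1$ with $r\ge4$}
These are the only cases with $m>3r$ and $K=4$. Take
\[
G_1=\{0,1\},\quad G_2=\{2,r\},\quad G_3=\{r+1,r+2,2r+1\},\quad G_4=\{2r,2r+2,2r+3\}.
\]
Windows starting in $[2:r]$, $[r+1:2r+1]$, $[2r+2:2r+3]$ and $[2r+4:m+1]$ meet exactly $G_2,G_3$; $G_3,G_4$; $G_4,G_1$; and $G_1,G_2$, respectively. Each meets one of its two sets once and the other at least twice. The graph is a $4$-cycle, so $\ell=8/3$.

\paragraph{$m=8s/5$, and the Remaining Cases with $m<3s/2$}
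We now walk on $r$-states. Besides pair steps we allow \emph{cored steps}, which join any two states. A cored step places an uncoded message inside the range of a sum, a device also used in~\cite[Section~V-C]{gap}. Write the $i$-th state as $(\beta_{i-1},\alpha_i)$, with weight $\tau_i$. Starting from $a_0=0$, define sets as follows.
\begin{itemize}
\item For a pair step $i$, let $b_i=a_i+\alpha_i$ and use $G_i=\{a_i,b_i\}$.
\item For a cored step $i$, let $c_i=a_i+\tau_i$ and $b_i=c_i+\tau_{i+1}$. Use the two sets $\{c_i\}$ and $G_i=\{a_i,b_i\}\cup([a_i+\alpha_i:b_i-\beta_i]\setminus c_i)$.
\end{itemize}
In both cases put $a_{i+1}=b_i+r-\tau_{i+1}>b_i$. The sets are disjoint, and $G_i$ contains $a_i+\alpha_i$ and $b_i-\beta_i$. A pair step has $a_{i+1}=b_{i-1}+r$. A cored step has $c_i=b_{i-1}+r$ and $a_{i+1}=c_i+r$. So there are two kinds of users.

The $\tau_{i+1}$ users $x\in[a_{i+1}-r+1:b_i]$ have windows that meet only $G_i$ and $G_{i+1}$. Note that $b_i-\beta_i+r=a_{i+1}+\alpha_{i+1}$. If $x\le b_i-\beta_i$, the window meets $G_{i+1}$ once and $G_i$ at least twice. Otherwise the roles are reversed.

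For a cored step, the $r$ users $x\in[c_i-r+1:c_i]$ have windows that meet only $\{c_i\}$ and $G_i$. Such a window contains $\{c_i-1,c_i+1\}$, $\{a_i,c_i-1\}$ or $\{c_i+1,b_i\}$, so it meets $G_i$ at least twice.

Thus~\eqref{eq:disjoint} holds. A closed walk with $f\ge3$ steps, $v$ of them cored, gives
\[
m=\textstyle\sum_{i=1}^f\tau_i+rv,\qquad k=f+v .
\]
Its graph is an $f$-cycle with pendant edges at $v$ distinct vertices. Lemma~\ref{lem:exchange} gives $\ell=2k/(k-1)$ if $v=0$ or $k\ge5$. Note that $k\ge5$ implies $f\ge3$.

For $m=8s/5=8r/3$, four pair steps at $(r/3,r/3)$ give $\ell=8/3$. In the remaining cases $K\ge5$, and we need a walk with $k=K$. Let $C_v$ denote a closed walk of $v$ cored steps. It has $k=2v$ and realizes every $m\in[(r+2)v:(2r-1)v]$. A closed walk $C'$ of one cored step and one pair step has $k=3$ and realizes every $m\in[2r+1:3r-2]$. Each triangle adds $2r$ to $m$ and $3$ to $k$.
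\begin{itemize}
\item $r\ge6$. If $K=2v$, then $0\le m-(r+2)v\le r-3$, and we use $C_v$. If $K=2v+3$, then $0\le m-2r-(r+2)v\le3$, and we use $C_v$ with one triangle.
\item $r=5$. Add triangles to $C_1$ for $m=7,8,9$, to $C'$ for $m=11,12,13$, or to $C_2$ for $m=14,16$.
\item $r=4$. Add triangles to $C_1$ for $m=6,7$, to $C'$ for $m=9,10$, to $C_2$ for $m=13$, or to $C_3$ for $m=19$.
\item $r=3$. Stay at $(1,1)$. Use $m/2$ pair steps if $m$ is even. If $m$ is odd, use one cored step and $(m-5)/2$ pair steps.
\end{itemize}
For $r=4,5$, each starting value has $k=K$, and adding multiples of $2r$ reaches every $m>3r$ not divisible by $r$. This completes the proofs of Theorems~\ref{thm:inf} and~\ref{thm:main}.

\end{document}
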